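# Nearly Optimal FEM for Convex Minimization on Polytopes without Ellipticity or Regularity of the Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity models for Newton multilevel FEM assume that $N$ unknowns bring a convex functional within $O(N^{-2/d})$ of its infimum. This law is proved here, up to logarithms, for scalar and vector valued Dirichlet problems on Lipschitz polytopes of any dimension $d$. The integrand must be convex, of polynomial growth, and satisfy a second order bound under deformations of the domain. The load must be Lipschitz, the boundary data piecewise $C^3$, and some minimizing sequence bounded. Neither strict convexity nor a Sobolev minimizer is required, so that minimal surface, least gradient and degenerate convex problems are included.

Lagrange elements of degree $O(\log N)$ on an explicit graded mesh reach the error $O(N^{-2/d}\log^3N)$. No space of dimension $N$ improves the exponent over this class of problems. For integrands of $q$-Laplace type, $1<q<\infty$, with piecewise affine boundary data, *linear* elements reach $O(N^{-2/d}\log^2N)$. For coercive integrands, smooth loads and piecewise affine boundary data, the general bound survives quadrature with $O(N)$ nodes. Consequences for the cost of Newton methods are derived.

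## 1 Introduction

Deuflhard and Weiser [10] analyze inexact Newton methods for convex minimization in an *affine conjugate* setting, where progress is measured by functional values and local energy norms. Their choice between the linear and the quadratic convergence mode rests on a complexity model borrowed from linear problems: with $N$ unknowns in $d$ dimensions,

$$f(u_N)-\inf f\sim N^{-2/d}. \tag{1.1}$$

Their model problem is

$$f(v)=\int_\Omega(1+|\nabla v|^2)^p-gv\,dx,\qquad p\ge\tfrac12 . \tag{1.2}$$

It is far from clear that (1.1) can hold for this family. Reentrant edges produce singularities for which no linear expansion is available. At $p=1/2$, the infimum may be attained only by a discontinuous function that detaches from the boundary data.

Earlier work follows three lines.

a) *Adaptive methods* attain the best rate that the solution permits on bisection meshes. See [4] for the $q$-Laplacian, [13] for the total cost in the strongly monotone case, and [5] for Newton's method. These theorems leave the value of the rate open.

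b) *A priori estimates* give (1.1) under regularity assumptions on the solution [2, 11]. On general Lipschitz domains, the theory of Savaré [19] provides half a derivative in the uniformly elliptic case, and hence half the exponent on quasi-uniform meshes. Anisotropic grading restores the full exponent for linear problems on polyhedral domains [1].

c) For *degenerate convex* integrands, the rates in [6, 7] again depend on smoothness of a minimizer. For total variation denoising, the functional error is $O(h^{1/2})$ by mollification [22]. It is $O(h)$ for an anisotropic total variation on Cartesian grids [3], or when the dual solution is Lipschitz [9]. These denoising results admit rougher data than our second order result.

The present paper shows that (1.1), up to logarithms, follows from convexity and smoothness of the *data*. To our knowledge this is new for degenerate and linear growth integrands, and also for the $q$-Laplacian on general nonconvex polyhedra.

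The starting point, in Section 2, is affine conjugacy itself. A deformation $\Phi$ of the domain defines a linear bijection $Bv=v\circ\Phi$, and thus a conjugate functional $f\circ B$. We average over a symmetric family of deformations of size $\delta$. The first order terms cancel, and convexity shows that the averaged function raises $f$ by only $O(\delta^2)$. Yet this function is analytic on the scale $\delta$. In Section 3 it is interpolated on a mesh adapted to the deformations, which yields the general convergence theorem and the theorem for linear elements. A lower bound follows. Section 4 treats quadrature and the cost of Newton's method.

Several ingredients are known. Smoothing by averaging over diffeomorphisms goes back to de Rham [18]. Deformations of the domain are used as a regularity tool in [19] and, for nonsmooth convex functionals, by Chambolle and Łasica [8]. Mollification combined with Jensen's inequality is the usual device in line c). Geometric meshes come from the $hp$ method [14], and Lemma 3.1 is a variant of an estimate of Jamet [15]. What is added here is a piecewise projective group of deformations that retains the second order cancellation up to the boundary of an arbitrary Lipschitz polytope and can be resolved with nearly $\delta^{-d}$ unknowns.

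## 2 An averaging theorem for conjugate functionals

Let $\Omega\subset\mathbb R^d$ be a bounded polytope whose boundary is locally a Lipschitz graph. Fix a conforming triangulation $\mathcal T_0$ with hat functions $\lambda_z$, where $z$ runs through its vertices. For $1\le q<\infty$ consider

$$f(v)=\int_\Omega W(x,\nabla v)-g\cdot v\,dx\qquad\text{on}\quad X=u_D+W_0^{1,q}(\Omega;\mathbb R^m).$$

We write

$$f^*=\inf_Xf,\qquad \mu(\xi)=(1+|\xi|)^q,\qquad M(v)=1+\|v\|_{1,q}^q .$$

For some $s\in[1,2]$ and $L\ge1$ we assume the following.

**(A1)** $W$ is continuous on $\overline\Omega\times\mathbb R^{m\times d}$, convex in $\xi$, and $|W(x,\xi)|\le L\mu(\xi)$.

**(A2)** There are linear forms $\ell_{y,\xi}$ of norm at most $L\mu(\xi)$, Borel measurable in $(y,\xi)$, such that for $x,y\in\overline\Omega$ and $d\times d$ matrices $B$ with $|B|\le\frac12$

$$W(x,\xi(I+B))\le W(y,\xi)+\ell_{y,\xi}(x-y,B)+L\mu(\xi)(|x-y|+|B|)^s .$$

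**(A3)** The load is measurable with $|g|\le L$ and $|g(x)-g(y)|\le L|x-y|^{s-1}$. The function $u_D$ is continuous and has $C^3$ norm at most $L$ on each simplex of $\mathcal T_0$.

Constants $C,c>0$ depend only on $\mathcal T_0,m,q,L$. Convexity and growth imply

$$|W(x,\xi)-W(x,\xi')|\le C(1+|\xi|+|\xi'|)^{q-1}|\xi-\xi'| . \tag{2.1}$$

Hence a perturbation of $v$ of size $aM(v)^{1/q}$ in $W^{1,q}$, with $a$ bounded, changes $f$ by at most $CaM(v)$.

**Examples.** Let $W=W(\xi)$ satisfy (A1). By (2.1), it *always* satisfies (A2) with $s=1$, after enlarging $L$. It satisfies (A2) with $s=2$ if it is locally $C^{1,1}$ on $\{\xi\ne0\}$ and

$$|\xi|^2|D^2W(\xi)|\le C\mu(\xi).$$

This follows from Taylor's formula, since $|\xi(I+B)|$ is comparable to $|\xi|$. The case $s=2$ thus contains:

- $(\kappa^2+|\xi|^2)^{q/2}$ for $q\ge1$ and $0\le\kappa\le1$, in particular (1.2) and the total variation;
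- the Bingham integrand $\frac12|\xi|^2+|\xi|$;
- $(|\xi|-1)_+^q$ and $\sum_{i,j}|\xi_{ij}|^q$ for $q\ge2$;
- every convex integrand with Lipschitz gradient.

**The deformations.** For a vector $t=(t_z)$ with one real entry per vertex, let

$$\Phi_t(x)=\frac{\sum_ze^{t_z}\lambda_z(x)\,z}{\sum_ze^{t_z}\lambda_z(x)} .$$

Then $\Phi_0=\mathrm{id}$ and $\Phi_t\circ\Phi_{t'}=\Phi_{t+t'}$. Each $\Phi_t$ is a bi-Lipschitz map of $\overline\Omega$ that maps every simplex and every face of $\mathcal T_0$ onto itself. On each simplex, its derivatives in $(x,t)$ of order at most three are bounded by $Ce^{C|t|}$.

Let the $t_z$ be independent centered Gaussian variables of variance $\delta^2\le1$, with expectation $\mathbb E_\delta$. Define

$$S_\delta v=\mathbb E_\delta\,(v\circ\Phi_t).$$

This operator preserves zero boundary values. It is bounded on $L^r$ and $W^{1,r}$, $1\le r\le\infty$, uniformly in $\delta$.

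We also need its kernel. Let $K\in\mathcal T_0$ have barycentric coordinates $\lambda_0,\dots,\lambda_d$. The functions $\theta_i=\log(\lambda_i/\lambda_0)$ map the interior of $K$ diffeomorphically onto $\mathbb R^d$, with $|\det D\theta|=c_K/\prod_j\lambda_j$. In these coordinates, $\Phi_t$ is the translation by the vector $\tau=(t_i-t_0)_i$. This vector has the density

$$\gamma_\delta(\tau)=c_d\,\delta^{-d}\exp\big(-\mathsf q(\tau)/\delta^2\big)$$

with a fixed positive definite quadratic form $\mathsf q$. For $x,y$ in the interior of $K$, put

$$\tau=\theta(y)-\theta(x),\qquad G_\delta(x,y)=\gamma_\delta(\tau)\,|\det D\theta(y)|,\qquad A(x,y)=D\theta(y)^{-1}D\theta(x).$$

Set $G_\delta=0$ for points in different simplices. Then $G_\delta(x,\cdot)$ is the probability density of $y=\Phi_t(x)$, and $A(x,y)=D\Phi_t(x)$. Consequently

$$\nabla S_\delta v(x)=\int G_\delta(x,y)\,\nabla v(y)A(x,y)\,dy,\qquad |x-y|+|A-I|\le C|\tau|e^{C|\tau|}. \tag{2.2}$$

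**Theorem 2.1** *Assume (A1)–(A3) and let $0<\delta\le\frac12$.*

*I. With a suitable constant $C$, the function*

$$H(x,y,\xi)=G_\delta(x,y)\big[W(y,\xi)+\ell_{y,\xi}(x-y,A-I)\big]+C\delta^sG_{2\delta}(x,y)\mu(\xi)$$

*satisfies*

$$G_\delta(x,y)\,W(x,\xi A)\le H(x,y,\xi),\qquad\int H(x,y,\xi)\,dx\le W(y,\xi)+C'\delta^s\mu(\xi). \tag{2.3}$$

*II. For every $v\in W^{1,q}$,*

$$f(S_\delta v)\le\mathbb E_\delta f(v\circ\Phi_t)\le f(v)+C\delta^sM(v). \tag{2.4}$$

*III. The boundary data satisfy $\|u_D-S_\delta u_D\|_{1,\infty}\le C\delta^2$.*

**Proof.** We first claim that

$$W(x,\xi A)\le W(y,\xi)+\ell_{y,\xi}(x-y,A-I)+C\mu(\xi)|\tau|^se^{C|\tau|}.$$

If $|A-I|\le\frac12$, this follows from (A2) and (2.2). Otherwise $|\tau|\ge c$, and the two values of $W$ and the linear term are all bounded by $C\mu(\xi)e^{C|\tau|}$. Since $\gamma_\delta(\tau)|\tau|^se^{C|\tau|}\le C\delta^s\gamma_{2\delta}(\tau)$, the first inequality in (2.3) follows.

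For fixed $y$, let $j_t=\det D\Phi_{-t}(y)$. The substitution $x=\Phi_{-t}(y)$ gives

$$\int G_\delta(x,y)\psi(x)\,dx=\mathbb E_\delta\big[j_t\,\psi(\Phi_{-t}(y))\big].$$

As functions of $t$, the quantities $j_t-1$, $j_t(x-y)$ and $j_t(A-I)$ vanish at $t=0$. Each is therefore a linear function of $t$ plus $O(|t|^2e^{C|t|})$, and has expectation $O(\delta^2)$. This proves the second inequality in (2.3).

The first inequality in (2.4) is Jensen's. For the second, insert $\xi=\nabla v(y)$ in (2.3) and integrate. This settles the part of $f$ that contains $W$.

For the load, let $Y_t=\frac{d}{d\sigma}\Phi_{\sigma t}\big|_{\sigma=0}$. This field is linear in $t$ and bounded by $C|t|$. By the group property and (A3),

$$\begin{aligned}\int g\cdot(v\circ\Phi_t-v)\,dx&=\int_0^1\!\!\int j_{\sigma t}\,(g\circ\Phi_{-\sigma t})\cdot(\nabla v\,Y_t)\,dy\,d\sigma\\&=\int g\cdot(\nabla v\,Y_t)\,dy+O\big(|t|^se^{C|t|}\|\nabla v\|_1\big).\end{aligned}$$

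The last integral has expectation zero, which completes II.

Statement III follows by expanding $u_D\circ\Phi_t$ and its gradient to first order in $t$ on each simplex. ∎

The averaging does not smooth across the faces of $\mathcal T_0$. Near these faces a crude Lipschitz bound will suffice. It is supplied by a preliminary mollification of the type used in [12].

**Lemma 2.2** *For $0<\eta\le c$ there is a linear map $R_\eta$ from $W_0^{1,q}$ into the Lipschitz functions vanishing on $\partial\Omega$ such that*

$$\|\nabla R_\eta w\|_q+\eta^{d/q}\|\nabla R_\eta w\|_\infty\le C\|\nabla w\|_q .$$

*Under (A1)–(A3), every $v=u_D+w\in X$ satisfies*

$$f(u_D+R_\eta w)\le f(v)+C\eta^{1/q}M(v).$$

**Proof.** A Lipschitz domain has a smooth, compactly supported outward field $Z$ such that the maps

$$\Psi_y(x)=x+\eta\,(Z(x)+cy),\qquad|y|\le1,$$

send $\partial\Omega$ into the complement of $\overline\Omega$ for all small $\eta>0$; see [12, Section 2]. They are diffeomorphisms of $\mathbb R^d$ with $D\Psi_y=I+O(\eta)$. As $\eta$ grows from zero, the preimage of a point of $\Omega$ cannot cross $\partial\Omega$. Thus $\Psi_y(\Omega)\supset\Omega$, and the difference has measure $O(\eta)$.

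Extend $w$ by zero and $u_D$ as a Lipschitz function. With a smooth probability density $\rho$ supported in the unit ball, define $R_\eta w=\int\rho(y)\,w\circ\Psi_y\,dy$. This is a convolution of radius $c\eta$, composed with $\mathrm{id}+\eta Z$. It vanishes on $\partial\Omega$ and obeys the stated bounds.

Where $\Psi_y(x)\in\Omega$, assumption (A2) gives

$$W(x,\xi D\Psi_y)\le W(\Psi_y(x),\xi)+C\eta\mu(\xi).$$

At the remaining points, $\nabla(v\circ\Psi_y)$ is bounded. Also $\|v\circ\Psi_y-v\|_1\le C\eta M(v)$. A change of variables and Jensen's inequality now yield $f(R_\eta v)\le f(v)+C\eta M(v)$.

Finally, $u_D+R_\eta w-R_\eta v=u_D-R_\eta u_D$. This function is $O(\eta)$. Its gradient is bounded, and is $O(\eta)$ outside a $C\eta$-neighborhood of the faces of $\mathcal T_0$. Its $W^{1,q}$ norm is therefore $O(\eta^{1/q})$, and (2.1) finishes the proof. ∎

## 3 Finite element approximation

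### 3.1 Meshes and interpolation

For $K\in\mathcal T_0$ and a vertex $z_0$ of $K$, consider the part of $K$ where $\lambda_0$ is the largest barycentric coordinate. The ratios $r_i=\lambda_i/\lambda_0$ identify this part with the cube $[0,1]^d$, through the projective map

$$\pi(r)=\frac{z_0+\sum_ir_iz_i}{1+\sum_ir_i}.$$

Divide every coordinate interval at the points

$$0<e^{-nh}<e^{-(n-1)h}<\dots<e^{-h}<1,\qquad\text{where } e^{-nh}\le h\le c .$$

Split each resulting box into its $d!$ Kuhn simplices, whose vertices lie on an increasing edge path from the lowest to the highest corner. Their images under $\pi$ are straight simplices.

Two cubes meet in a face on which some of the $r_i$ equal $0$ or $1$ and the remaining coordinates agree. The Kuhn triangulation is compatible with restriction to faces and with permutation of coordinates. We therefore obtain a conforming triangulation of $\Omega$ with $O(n^d)$ simplices.

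Let $V(h,n,k)$ be the space of continuous piecewise polynomials of degree at most $k$ on this mesh that vanish on $\partial\Omega$. Then

$$\dim V(h,n,k)\le C(kn)^d .$$

Call a simplex *regular* if all $r_i\ge e^{-nh}$ on its box. The other simplices form a layer $\Sigma$ with $|\Sigma|\le Ce^{-nh}$. On a regular simplex $T$,

$$|\lambda_j(x)/\lambda_j(x')-1|\le Ch\qquad(x,x'\in T,\ 0\le j\le d). \tag{3.1}$$

Let $\mathcal I$ denote Lagrange interpolation of degree $k$ at the equispaced nodes.

**Lemma 3.1** *For every simplex $T$ of the mesh, every Lipschitz function $\phi$, and every matrix valued polynomial $P$ of degree less than $k$,*

$$\|\nabla(\phi-\mathcal I\phi)\|_{\infty,T}\le C^k\|\nabla\phi-P\|_{\infty,T}.$$

**Proof.** The edge path of a Kuhn simplex has one edge parallel to each axis. The boxes have diameter $O(h)$, and $D\pi$ is smooth and invertible on the closed cube. Hence $T$ has $d$ edges whose unit directions $e_1,\dots,e_d$ satisfy

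$$|\xi|\le C\sum_i|\xi e_i|\qquad\text{for all }\xi. \tag{3.2}$$

For each edge direction $e$ we claim that

$$\|\partial_e\mathcal I\phi\|_{\infty,T}\le C^k\|\partial_e\phi\|_{\infty,T}. \tag{3.3}$$

The claim is affine invariant. So let $T$ be the unit simplex and $e$ the first coordinate direction, and put $\phi_0(x)=\phi(0,x_2,\dots,x_d)$. The nodes project onto the nodes of the face $x_1=0$, so $\mathcal I\phi_0$ does not depend on $x_1$. Therefore

$$\partial_1\mathcal I\phi=\partial_1\mathcal I(\phi-\phi_0),\qquad\|\phi-\phi_0\|_\infty\le\|\partial_1\phi\|_\infty .$$

Each Lagrange basis function is a product of $d+1$ binomial coefficients $\binom aj$ with $0\le a,j\le k$, and each of these is at most $2^k$ in modulus. Thus $\mathcal I$ has norm at most $C^k$ in the maximum norm, and Markov's inequality gives (3.3).

Now choose a polynomial $\Pi$ of degree at most $k$ with $\partial_e\Pi=Pe$. Apply (3.3) to $\phi-\Pi$, and use (3.2). ∎

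**Lemma 3.2** *There is a constant $C_0$ with the following property. Suppose that $C_0h\le\delta\sqrt k\le1/C_0$, and set*

$$\varepsilon=\Big(\frac{C_0h}{\delta\sqrt k}\Big)^k .$$

*Let $\Gamma(x,y)$ be one of the kernels $G_\delta$, $G_\delta A$, $(x-y)G_\delta$, $G_{2\delta}$. If $T$ is regular and $x_0\in T$, then $\Gamma(\cdot,y)$ differs on $T$ from its Taylor polynomial of degree $k-1$ at $x_0$ by at most $\varepsilon\,G_{4\delta}(x_0,y)$. The same holds in the second variable, with the bound $\varepsilon\,G_{4\delta}(x,y_0)$ for $y_0\in T$.*

**Proof.** For $x\in T$ consider the points $x(\zeta)=x_0+\zeta(x-x_0)$, where $\zeta$ is complex and $|\zeta|\le\varrho:=\delta\sqrt k/h$. By (3.1),

$$\lambda_j(x(\zeta))/\lambda_j(x_0)=1+O(\delta\sqrt k).$$

For large $C_0$ these ratios are close to one. Hence $\tau$ extends holomorphically, and differs from its value $\tau^0$ at $\zeta=0$ by at most $C\delta\sqrt k$. It follows that

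$$\operatorname{Re}\mathsf q(\tau)\ge\tfrac12\mathsf q(\tau^0)-Ck\delta^2 .$$

The matrix $A$ is rational in the $\lambda_j(x)$ and the $e^{\tau_i}$. Its denominator is the square of $\lambda_0+\sum_ie^{\tau_i}\lambda_i$, a sum of complex numbers with small arguments. So $A$ is holomorphic as well, with $|A|\le Ce^{C|\tau^0|}$. Altogether

$$|\Gamma(x(\zeta),y)|\le C^kG_{4\delta}(x_0,y).$$

By Cauchy's estimate, the Taylor remainder at $\zeta=1$ is at most $2C^k\varrho^{-k}G_{4\delta}(x_0,y)$.

In the second variable the argument is the same, because the additional factor $1/\prod_j\lambda_j(y)$ changes only by a bounded multiple. ∎

Insert the Taylor polynomial of $G_\delta A$ into (2.2) and apply Lemma 3.1. For Lipschitz $w$ this gives

$$|\nabla(S_\delta w-\mathcal IS_\delta w)|\le\begin{cases}C^k\varepsilon\,S_{4\delta}|\nabla w|&\text{on }\Omega\setminus\Sigma,\\ C^k\|\nabla w\|_\infty&\text{on }\Sigma.\end{cases} \tag{3.4}$$

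On $\Sigma$ we have simply used $P=0$.

### 3.2 Accuracy matching and convergence results

For small $\delta$ we match the parameters as

$$k=\lceil\log(1/\delta)\rceil,\qquad h=\delta\sqrt k/\Lambda,\qquad n=\lceil\Lambda k/h\rceil,\qquad\eta=\delta^{2q}. \tag{3.5}$$

Then $1/\delta\le e^k$, $\varepsilon=(C_0/\Lambda)^k$ and $|\Sigma|\le Ce^{-\Lambda k}$. Given any constant $C_1$, a sufficiently large $\Lambda$ therefore ensures that

$$C_1^k\big(\varepsilon+|\Sigma|+|\Sigma|^{1/q}\big)\le\delta^2 . \tag{3.6}$$

Only finitely many constants $C_1$ occur below, and none depends on $\Lambda$. We fix one $\Lambda$ that serves for all of them. The dimension is then at most $C(k^{3/2}/\delta)^d$. For large $N$, it is at most $N$ if we choose

$$\delta=C\,N^{-1/d}(\log N)^{3/2}. \tag{3.7}$$

Denote the resulting space by $V_N$ and define

$$Q_Nv=u_D+\mathcal IS_\delta R_\eta(v-u_D)\in u_D+V_N .$$

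The space $V_N$ and the linear map $\mathcal IS_\delta R_\eta$ are the same for all problems with given $\mathcal T_0,m,q,L$.

**Theorem 3.3** *Assume (A1)–(A3). For all $N\ge C$ and every $v\in X$,*

$$f(Q_Nv)\le f(v)+C\,M(v)\,N^{-s/d}(\log N)^{3s/2}. \tag{3.8}$$

*In particular, if $f$ has a minimizing sequence along which $M(v)\le M_*$, then*

$$\inf_{u_D+V_N}f-f^*\le C\,M_*\,N^{-s/d}(\log N)^{3s/2}. \tag{3.9}$$

**Proof.** Let $w=R_\eta(v-u_D)$ and $\tilde v=u_D+w$. Lemma 2.2 gives

$$f(\tilde v)\le f(v)+C\delta^2M(v),\qquad M(\tilde v)\le CM(v),\qquad\|\nabla w\|_\infty\le C\delta^{-2d}M(v)^{1/q}.$$

By (2.4), $f(S_\delta\tilde v)\le f(v)+C\delta^sM(v)$. Moreover,

$$Q_Nv-S_\delta\tilde v=(u_D-S_\delta u_D)+(\mathcal IS_\delta w-S_\delta w). \tag{3.10}$$

The first term is $O(\delta^2)$ in $W^{1,\infty}$ by Theorem 2.1. The second vanishes on $\partial\Omega$. By (3.4), its $W^{1,q}$ norm is at most

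$$C^k\big(\varepsilon+\delta^{-2d}|\Sigma|^{1/q}\big)M(v)^{1/q}, \tag{3.11}$$

which does not exceed $\delta^2M(v)^{1/q}$ by (3.6). Now (2.1) and (3.7) give (3.8). Applying (3.8) along the minimizing sequence gives (3.9). ∎

For (1.2), a bounded minimizing sequence exists whenever $p>\frac12$. For $p=\frac12$ it exists if $\|g\|_\infty$ is smaller than the Cheeger constant of $\Omega$. With a Lipschitz load, the law (1.1) thus holds as an upper bound for the whole family, up to the factor $\log^3N$.

**Remark (fixed degree).** Keep $k$ fixed, and take

$$\delta=h^{k/(k+s)},\qquad\eta=\delta^{2q},\qquad n=\lceil(2d+2)q\,h^{-1}\log(1/h)\rceil .$$

Then (3.11) is $O(\delta^s)M(v)^{1/q}$. The same proof gives the rate $(N^{-1/d}\log N)^{sk/(k+s)}$, with a constant that also depends on $k$. Every exponent below $s/d$ is therefore reached with a fixed degree.

**Remark (stresses).** Suppose in addition that $D_\xi W$ is $\beta$-Lipschitz in $\xi$, and write $\sigma(v)=D_\xi W(\cdot,\nabla v)$. Such a convex function exceeds its tangent by at least $1/(2\beta)$ times the squared difference of the gradients. Using this at the midpoint of $v,v'\in X$, we find

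$$\|\sigma(v)-\sigma(v')\|_2^2\le4\beta\,\big(f(v)+f(v')-2f^*\big).$$

All minimizing sequences therefore have the same limit stress. For $s=2$, the stresses of the discrete minimizers converge to it in $L^2$ at the rate $N^{-1/d}(\log N)^{3/2}$, even if the minimizers of $f$ are not unique or not continuous.

If the integrand is elliptic with comparable strength in all directions, linear elements suffice. Put $\varphi_a(r)=(a+r)^{q-2}r^2$ and

$$D(x;\xi',\xi)=W(x,\xi')-W(x,\xi)-D_\xi W(x,\xi):(\xi'-\xi).$$

**Theorem 3.4** *Assume (A1)–(A3) with $s=2$ and $1<q<\infty$, and let $u_D$ be piecewise affine on $\mathcal T_0$. Let $W$ be $C^1$ in $\xi$, and suppose that for some $\kappa\in[0,1]$*

$$L^{-1}\varphi_{\kappa+|\xi|}(|\xi'-\xi|)\le D(x;\xi',\xi)\le L\,\varphi_{\kappa+|\xi|}(|\xi'-\xi|). \tag{3.12}$$

*Let $u$ be the minimizer of $f$. For small $h$, the space $V=V(h,n,1)$ with $n=\lceil(2dq+2)h^{-1}\log(1/h)\rceil$ satisfies*

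$$\min_{u_D+V}f-f(u)\le CM(u)\,h^2 .$$

*With at most $N$ unknowns, the error is thus $O(N^{-2/d}\log^2N)$.*

Condition (3.12) is the usual structure condition of the quasi-norm theory [2, 4, 11]. It holds for $(\kappa^2+|\xi|^2)^{q/2}$ with $q>1$, and with $q=2$ for all uniformly elliptic integrands.

**Proof.** By (3.12), $f$ is coercive and strictly convex, so $u$ exists and is unique. Write $M=M(u)$. The derivative $F(u)$ of $f$ is a functional on $W^{1,q}$ of norm at most $CM$, and it vanishes on $W_0^{1,q}$. For any $\phi\in W^{1,q}$ let

$$\mathcal D(\phi)=\int D(x;\nabla\phi,\nabla u)\,dx=f(\phi)-f(u)-\langle F(u),\phi-u\rangle .$$

Take $\eta=h^{2q}$ and $v=u_D+R_\eta(u-u_D)$. Lemma 2.2 gives

$$\mathcal D(v)\le CMh^2,\qquad\|\mu(\nabla v)\|_\infty\le CMh^{-2dq}.$$

By parts II and III of Theorem 2.1,

$$\mathbb E_{2h}\mathcal D(v\circ\Phi_t)=\mathbb E_{2h}f(v\circ\Phi_t)-f(u)-\langle F(u),S_{2h}u_D-u_D\rangle\le CMh^2 . \tag{3.13}$$

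We now estimate $\mathcal D(\phi)$ for $\phi=\mathcal IS_hv$. Let $T$ be regular and $x,x'\in T$. Then $|\theta(x)-\theta(x')|\le Ch$, whence

$$G_h(x',y)\le CG_{2h}(x,y),\qquad A(x',y)=A(x,y)A(x',x),\qquad A(x',x)=I+O(h).$$

Inserting these relations into (2.2), we obtain

$$\sup_{x'\in T}|\nabla S_hv(x')-\nabla u(x)|\le C\,\mathbb E_{2h}|\nabla(v\circ\Phi_t)(x)-\nabla u(x)|+Ch|\nabla u(x)| .$$

By Lemma 3.1 with the constant matrix $P=\nabla u(x)$, the same bound holds for $|\nabla\phi(x)-\nabla u(x)|$.

Uniformly in $a$, the function $\varphi_a$ is doubling and comparable to the convex function $r\mapsto\int_0^r(a+\sigma)^{q-2}\sigma\,d\sigma$. Apply it with $a=\kappa+|\nabla u(x)|$. Jensen's inequality and (3.12) give

$$D(x;\nabla\phi,\nabla u)\le C\,\mathbb E_{2h}D\big(x;\nabla(v\circ\Phi_t),\nabla u\big)+Ch^2\mu(\nabla u)\qquad\text{on }\Omega\setminus\Sigma .$$

By (3.13), the integral of the right hand side is at most $CMh^2$.

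For the layer, note that (3.12) implies

$$|\xi'-\xi|^q\le C\big(D(x;\xi',\xi)+\min\{\mu(\xi),\mu(\xi')\}\big). \tag{3.14}$$

Indeed, $D$ is comparable to $|\xi'-\xi|^q$ as soon as $|\xi'-\xi|\ge1+\min\{|\xi|,|\xi'|\}$. Hence $\mu(\nabla u)\le C\big(D(x;\nabla v,\nabla u)+\mu(\nabla v)\big)$. Also $\|\nabla\phi\|_\infty\le C\|\nabla v\|_\infty$ by Lemma 3.1. Since $|\Sigma|\le Ch^{2dq+2}$,

$$\int_\Sigma D(x;\nabla\phi,\nabla u)\,dx\le C\int_\Sigma\mu(\nabla\phi)+\mu(\nabla u)\,dx\le C\mathcal D(v)+CM|\Sigma|h^{-2dq}\le CMh^2 .$$

Thus $\mathcal D(\phi)\le CMh^2$, and (3.14) gives $\|\nabla\phi\|_q^q\le CM$.

Finally, $\phi'=\phi+\mathcal I(u_D-S_hu_D)$ belongs to $u_D+V$, and $\|\nabla(\phi'-\phi)\|_\infty\le Ch^2$. By (2.1), $f(\phi')-f(u)=\mathcal D(\phi')\le CMh^2$. ∎

The exponent in Theorem 3.3 cannot be improved over the class of data considered. Let $m=1$, $u_D=0$ and

$$W(\xi)=\big(1+(|\xi|-1)_+^2\big)^{q/2}-1 .$$

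This integrand satisfies (A1) and (A2) for every $s\in[1,2]$. Let $\mathcal G_s$ be the set of loads with $|g|\le c_0$ and $|g(x)-g(y)|\le c_0|x-y|^{s-1}$. Here $c_0>0$ is chosen such that $c_0\|v\|_1\le\frac12\|\nabla v\|_1$ on $W_0^{1,1}$. Since $W\ge|\xi|-2$, the sets $\{f\le1\}$ are bounded in $W^{1,q}_0$, uniformly for $g\in\mathcal G_s$.

**Theorem 3.5** *For these problems and every $N\ge1$ the following holds.*

*I. For every space $V\subset W_0^{1,q}$ of dimension at most $N$ there is $g\in\mathcal G_s$ with $\inf_Vf-f^*\ge cN^{-s/d}$.*

*II. Every deterministic method that approximates $f^*$ from $N$ linear functionals of $g$, even adaptively chosen ones, has an error of at least $cN^{-s/d}$ for some $g\in\mathcal G_s$.*

**Proof.** Choose $2N$ disjoint cubes in $\Omega$ of side $\rho=cN^{-1/d}\le1$. Let $b_j$ be the distance to the complement of the $j$th cube. Given $N$ linear functionals, consider all $a\in[-1,1]^{2N}$ for which they annihilate $\phi=\sum_ja_jb_j$. These vectors form a nonempty polytope. We take a vertex of it, which has at least $N$ entries equal to $\pm1$.

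The function $\phi$ is $1$-Lipschitz and $|\phi|\le\rho/2$. Hence $g=c_0\rho^{s-2}\phi$ belongs to $\mathcal G_s$. Since $W(\nabla\phi)=0$,

$$f^*\le f(\phi)=-c_0\rho^{s-2}\|\phi\|_2^2\le-c\,\rho^{s-2}N\rho^{d+2}\le-cN^{-s/d}.$$

For I, use the integrals against a basis of $V$. Then $f\ge0$ on $V$.

For II, use the functionals that the method selects for the zero load. It cannot distinguish $g$ from the zero load, for which $f^*=0$. ∎

## 4 Fully discrete Newton methods

### 4.1 Quadrature

For $v\in u_D+V_N$, the function $W(x,\nabla v)$ may be rough inside the elements, so the usual quadrature estimates do not apply. Nevertheless, $O(N)$ nodes suffice.

On each simplex take a rule with positive weights $\omega_i$ and $(k+1)^d$ interior nodes $x_i$ that is exact for degree $2k$. The conical product Gauss rules [21] have these properties. Define

$$f_N(v)=\sum_i\omega_i\,W(x_i,\nabla v(x_i)).$$

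We set $g=0$ in this subsection. A load $g=-\operatorname{div}b$ with $b\in C^2(\mathbb R^d)$ can be included in $W$ as the term $-b(x):\xi$, which changes $f$ by a constant.

If $W\ge|\xi|^q/L-L$, then $M(v)\le C$ whenever $f(v)\le f^*+1$. By Lemma 2.2 and (3.4), there is then a constant $C_2$, independent of $\Lambda$, such that for all these $v$ the function $Q_Nv$ belongs to

$$X_N=\{v\in u_D+V_N:\ 1+|\nabla v(x_i)|^2\le R^2\ \text{for all }i\},\qquad R=C_2^k .$$

Note that $R$ is bounded by a power of $N$.

**Theorem 4.1** *Assume (A1)–(A3), $g=0$ and $W\ge|\xi|^q/L-L$, and let $u_D$ be piecewise affine on $\mathcal T_0$. Let $N\ge C$, with $\delta$ given by (3.7). If $v=u_D+w$ minimizes $f_N$ over $X_N$ up to an error $\delta^s$, then*

$$|f_N(v)-f^*|\le C\delta^s,\qquad f(u_D+S_\delta w)-f^*\le C\delta^s .$$

**Proof.** *Upper bound for $f_N(v)$.* Choose $v^*\in X$ with $f(v^*)\le f^*+\delta^2$, and put $\tilde v=u_D+R_\eta(v^*-u_D)$. Then $\|\nabla\tilde v\|_\infty\le C^k$. By Jensen's inequality, (2.3) and Lemma 2.2,

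$$W(x,\nabla S_\delta\tilde v(x))\le U(x):=\int H(x,y,\nabla\tilde v(y))\,dy,\qquad\int U\,dx\le f^*+C\delta^s .$$

The function $H$ is a combination of the kernels in Lemma 3.2, with coefficients that do not depend on $x$ and are bounded by $C\mu(\xi)$. Therefore $U$ is within $C^k\varepsilon$ of a polynomial of degree less than $k$ on each regular simplex, and $|U|\le C^k$ on $\Sigma$. By (3.6), the quadrature error for $U$ is $O(\delta^2)$. Hence

$$f_N(S_\delta\tilde v)\le f^*+C\delta^s ,$$

and coercivity gives $\sum_i\omega_i\mu(\nabla S_\delta\tilde v(x_i))\le C$.

By (3.4), (3.6) and (3.10), the gradient of $Q_Nv^*-S_\delta\tilde v$ is $O(\delta^2)$ on the regular simplices and at most $C^k$ on $\Sigma$. So (2.1) and (3.6) yield

$$f_N(v)\le f_N(Q_Nv^*)+\delta^s\le f^*+C\delta^s . \tag{4.1}$$

In particular, $\sum_i\omega_i\mu(\nabla v(x_i))\le C$.

*Lower bound for $f_N(v)$.* The rule integrates $|\nabla v|^2$ exactly, so the mean of $|\nabla v|^2$ over each simplex is at most $R^2$. The inverse inequality between the $L^\infty$ and $L^2$ norms of polynomials gives $\|\nabla v\|_\infty\le C^k$.

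Let $\nu$ be the quadrature measure on the regular simplices and Lebesgue measure on $\Sigma$. Set

$$a(x)=\int G_\delta(x,y)\,d\nu(y),\qquad\Xi(x)=\int G_\delta(x,y)\nabla v(y)A(x,y)\,d\nu(y).$$

Apply Lemma 3.2 in the second variable. On a regular simplex $T$, both integrands are within $C^k\varepsilon\min_TG_{4\delta}(x,\cdot)$ of polynomials of degree at most $2k$. Summing the quadrature errors over these simplices gives

$$|a(x)-1|+|\Xi(x)-\nabla S_\delta v(x)|\le C^k\varepsilon .$$

By (2.1), (3.6), Jensen's inequality and (2.3),

$$W(x,\nabla S_\delta v)\le a\,W(x,\Xi/a)+C\delta^2\le\int H(x,y,\nabla v(y))\,d\nu(y)+C\delta^2 .$$

Integrate over $x$ and use the second inequality in (2.3). The contributions of $\Sigma$ are at most $C^k|\Sigma|\le\delta^2$. We obtain

$$f(S_\delta v)\le\int W(y,\nabla v)+C\delta^s\mu(\nabla v)\,d\nu+C\delta^2\le f_N(v)+C\delta^s .$$

By coercivity, $\|\nabla S_\delta v\|_q\le C$. The function $u_D+S_\delta w\in X$ differs from $S_\delta v$ by $u_D-S_\delta u_D$. Therefore

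$$f^*\le f(u_D+S_\delta w)\le f_N(v)+C\delta^s .$$

Together with (4.1), this proves both assertions. ∎

### 4.2 Computational complexity

Let ETOL be a small tolerance for the error in the functional. We count real arithmetic operations and use two published results.

(i) For a positive definite, symmetric, diagonally dominant matrix with $O(N)$ nonzero entries, a randomized algorithm constructs, with high probability, a linear preconditioner with bounded condition number. Its construction and its application cost $N\log^{O(1)}N$ operations [20].

(ii) Let a bounded convex set have a self-concordant barrier with parameter $\vartheta$. Suppose that it contains its own reflection about a given interior point, contracted by a factor $a$. Then path following minimizes a linear function, to accuracy $\epsilon$ relative to its variation over the set, in $O(\sqrt\vartheta\,\log(\vartheta/(a\epsilon)))$ Newton steps [17, Chapter 3].

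Self-concordance is the differential counterpart of the affine conjugate Lipschitz condition in [10]. Its use for discrete $q$-Laplace problems follows Loisel [16].

**Corollary 4.2** *Let $u_D$ be piecewise affine on $\mathcal T_0$.*

*I. Assume (A1)–(A3) with $q=s=2$. Let $W$ be $C^2$ in $\xi$ with $0<\alpha\le D_\xi^2W\le\beta$, and count each element integral as one operation. Then a damped Newton–PCG method with linear elements reaches the tolerance ETOL, with high probability, in*

$$\mathrm{ETOL}^{-d/2}\,|\log\mathrm{ETOL}|^{O(1)}$$

*operations. The constants also depend on $\alpha$ and $\beta$.*

*II. Consider (1.2) with $p\ge\frac12$ and $g=-\operatorname{div}b$, $b\in C^2(\mathbb R^d)$. If $p=\frac12$, assume that $\max_{\overline\Omega}|b|<1$. With*

$$N=O\big(\mathrm{ETOL}^{-d/2}|\log\mathrm{ETOL}|^{3d/2}\big),$$

*a function $w\in V_N$ such that $f(u_D+S_\delta w)\le f^*+\mathrm{ETOL}$ is found by $O(\sqrt N\log N)$ Newton steps on systems with $O(N)$ unknowns.*

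**Proof.** For I, use the space $V$ of Theorem 3.4 with $h^2$ a small multiple of ETOL. By (3.2), every Hessian $F'(v)$ is spectrally equivalent on $V$ to

$$\sum_T|T|\sum_{i=1}^d|\partial_{e_i}w|^2 .$$

This is a weighted sum of squared nodal differences. Its matrix is diagonally dominant, so (i) provides a preconditioner.

Let $w^j$ result from a fixed positive number of PCG steps, started at zero, for the Newton equation at $v^j$. The Galerkin property and the bounded condition number give

$$\epsilon_j:=\langle F'(v^j)w^j,w^j\rangle=-\langle F(v^j),w^j\rangle\ge c\,\|F(v^j)\|_{V'}^2\ge c\,\Big(f(v^j)-\min_{u_D+V}f\Big).$$

By Taylor's formula, the step $v^{j+1}=v^j+(\alpha/\beta)w^j$ decreases $f$ by at least $\alpha\epsilon_j/(2\beta)$. Starting from $u_D$, we therefore need $O(|\log\mathrm{ETOL}|)$ steps.

For II, Theorem 4.1 applies with $q=2p$ and $s=2$. Put $\xi_i=\nabla v(x_i)$. Minimizing $f_N$ over $X_N$ amounts to minimizing the linear function $\sum_i\omega_i(t_i-b(x_i)\cdot\xi_i)$ subject to

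$$\sqrt{1+|\xi_i|^2}\le r_i,\qquad r_i^q\le t_i\le R^q .$$

Each constraint has an explicit self-concordant barrier with bounded parameter [17, Chapter 5], so $\vartheta=O(N)$. The feasible set is bounded, because the values $\xi_i$ determine $v$.

Start from $v=u_D$ with constant $r_i$ and $t_i$ that leave a fixed slack in all constraints. Since all $\xi_i,r_i,t_i$ are bounded by $R^q$ on the feasible set, we may take $a=cR^{-q}$. The objective varies by at most $CR^q$. As $R$ and $1/\delta$ are bounded by powers of $N$, statement (ii) gives the claimed number of steps. ∎

## Conclusion

Under (A1)–(A3) with $s=2$, and given a bounded minimizing sequence, the relation between functional error and number of unknowns postulated in [10] is attained, up to logarithms, on every Lipschitz polytope. No ellipticity and no regularity of the minimizer are needed, and the exponent is the best possible for this class of data. The meshes are anisotropic and known in advance.

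Nearly optimal total *work* has been shown only in the uniformly elliptic case. It remains open whether such a bound holds for degenerate integrands, whether the logarithms can be removed, and whether the growth of the polynomial degree can be avoided in general. Only Dirichlet conditions have been treated.
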